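\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\cN{\mathcal{N}}
\newcommand\loss{\mathrm{Loss}}
\newcommand\clip{\mathrm{clip}}
\newcommand\Rcvx{R^{\mathrm{cvx}}_\alpha}

\title{Limits of Privacy Filters and Odometers with Hidden Iterates\\
and Applications to Adaptive DP-SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Privacy filters and odometers let a differentially private training run choose its noise level or batch size as it goes. They charge for every intermediate model, although a run usually publishes only the last one. For strongly convex losses and a noise schedule fixed in advance, this is known to be wasteful: the privacy loss of the last iterate stays bounded however long training lasts.

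We determine how much of this saving survives adaptivity. Consider $T$ rounds of noisy gradient descent in dimension $d\ge2$, with sensitivity $s$, condition number $n$, and a hidden noise level chosen online in $[1,1+\gamma]$. At a fixed R\'enyi order, for small $\gamma$ and $Ts^2\ge1$, the worst-case divergence of the last iterate is
\[
\Theta\big(\min\{Ts^2,\; ns^2+\gamma^2d\,(1+\log n)\}\big).
\]
Here $Ts^2$ is the filter's charge and $ns^2$ is the cost of a fixed schedule. The remaining term is the price of adaptivity, and we find its exact constant in high dimension.

We also show that a simple policy can remove the saving entirely. On a quadratic loss, setting the noise variance from the current validation loss makes one iterate reveal the privacy loss of the whole run, at any stopping time. A variant attains the R\'enyi filter's charge for DP-SGD, up to one round, by adapting either the noise or the batch size.
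\end{abstract}

\section{Introduction}

Models are commonly trained with Differential Privacy (DP) by adding Gaussian noise to each gradient step and composing the privacy costs of the steps \cite{abadi}. The right amount of noise is hard to know in advance, so it is attractive to adjust it during training \cite{yu}. Privacy filters and odometers \cite{rogers} make this rigorous. A filter enforces a total budget, and an odometer bounds the loss incurred so far. L\'ecuyer \cite{lecuyer} builds both from R\'enyi DP (RDP), and uses them to adapt the noise and batch size of DP-SGD and to stop fine-tuning early.

These tools protect the entire sequence of iterates, which is more than such applications need to publish. One of the experiments in \cite{lecuyer} trains only a last layer, which is a convex problem. For strongly convex losses, it is now known that hiding the intermediate iterates turns an RDP cost linear in the number of rounds into a bounded one \cite{chourasia,ye,altschuler,bok}. This suggests that filters and odometers could be improved by an unbounded factor. However, those analyses take the noise schedule as given, whereas an adaptive policy computes it from the iterates that are to be hidden.

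This paper finds how far the improvement can go. We first prove a last-iterate RDP bound that holds for every adaptive noise policy and does not grow with the number of rounds (Theorem~\ref{thm:upper}). It contains a new term, proportional to the dimension and logarithmic in the condition number. We then construct strongly convex losses showing that this term has the right constant in high dimension (Theorem~\ref{thm:sharp}) and the right order in every dimension $d\ge2$ (Theorem~\ref{thm:alld}). Up to constants, an accountant can do no better than the smaller of our bound and the filter's charge.

We next show that the failure needs neither a special loss nor a policy with memory. On a quadratic loss, a policy that adds slightly more noise when a validation loss is higher makes the current iterate as revealing as the whole run (Theorem~\ref{thm:natural}). This occurs in a regime where every fixed schedule has vanishing privacy loss, and it applies to odometers as well as filters. Finally, we treat Poisson subsampling and batch size adaptation (Theorem~\ref{thm:sgd}).

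\section{Privacy Background}

We recall here the known results that the proofs use. Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $\gtrsim,\lesssim$ hide absolute constants.

\subsection{R\'enyi Differential Privacy}

\paragraph{Definition.} Index two neighboring datasets, or worlds, by $\beta\in\{0,1\}$, and let $P^\beta$ be the law of a mechanism's output. The privacy loss of the output is $\loss=\log(dP^1/dP^0)$. For $\alpha>1$, let
\[
D_\alpha(P\|Q)=\frac1{\alpha-1}\log\E_P\Big(\frac{dP}{dQ}\Big)^{\alpha-1}.
\]
A mechanism is $(\alpha,\epsilon)$-RDP if $D_\alpha\le\epsilon$ for all ordered pairs of neighbors. It is then $(\epsilon+\frac{\log(1/\delta)}{\alpha-1},\delta)$-DP \cite{mironov}. Two Gaussians with covariance $\sigma^2I$ and means at distance $s$ have $D_\alpha=\alpha s^2/(2\sigma^2)$.

\paragraph{The RDP filter.} Suppose that round $t$ runs an $(\alpha,\epsilon_t)$-RDP mechanism, with $\epsilon_t$ chosen from earlier outputs, and that $\sum_t\epsilon_t\le\epsilon$ always. Then the sequence of all outputs, called the view, is $(\alpha,\epsilon)$-RDP \cite{fz}, \cite[Theorem 1]{lecuyer}.

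\paragraph{Standard tools.} The divergence $D_\alpha$ satisfies data processing, is at least the Kullback--Leibler divergence, and is lower semicontinuous under weak convergence of both arguments. Also, $e^{(\alpha-1)D_\alpha}$ is jointly convex \cite{vanerven}.

Call $S$ \emph{$V$-subgaussian} if $\E e^{\lambda(S-\E S)}\le e^{\lambda^2V/2}$ for all real $\lambda$. An $L$-Lipschitz function of a standard Gaussian vector is $L^2$-subgaussian. If $S$ is $V$-subgaussian under $Q$, the variational formula for relative entropy gives
\begin{equation}\label{eq:dv}
D_\alpha(P\|Q)\ge \mathrm{KL}(P\|Q)\ge\frac{(\E_PS-\E_QS)^2}{2V}.
\end{equation}
Both facts can be found in \cite{blm}.

\subsection{Amplification by Iteration}

\paragraph{Instances.} Fix $c\in(0,1)$ and $s>0$. An \emph{instance} consists of a point $X_0\in\R^d$ and $c$-Lipschitz maps $\Psi^\beta_t:\R^d\to\R^d$, for $1\le t\le T$, with $\sup_x|\Psi_t^0(x)-\Psi_t^1(x)|\le s$. We write
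\[
n=\frac1{1-c},\qquad \rho=Ts^2,\qquad \mu^2=\frac{1+c}{1-c}\,s^2 .
\]
The instance is \emph{convex} if each map is a gradient step $x-\nabla f(x)$ on a $1$-smooth, $(1/n)$-strongly convex loss $f$. Equivalently, each map is the gradient of a $c$-smooth convex function. Examples are $x\mapsto cx+\text{const}$, the zero map, and $c$ times any proximal map, such as the projection on a closed convex set. One may also apply such maps separately to orthogonal subspaces. The \emph{quadratic instance} is $\Psi_t^\beta(x)=cx+\beta se_1$, where $e_1$ is the first basis vector.

\paragraph{Fixed schedules.} Let $X_t=\Psi_t^\beta(X_{t-1})+\xi_t$, with independent $\xi_t\sim\cN(0,I_d)$. Composition charges $\alpha\rho/2$. In contrast, $X_T$ alone is $(\alpha,\alpha\mu^2/2)$-RDP, and the quadratic instance attains this as $T\to\infty$ \cite{bok}. The bound extends to any fixed noise levels $\sigma_t\ge1$, by conditioning on the excess noise. Hiding the iterates thus saves a factor of order $T/n$.

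\section{Hidden-State Privacy Filters}

We now let the noise depend on the run, and ask what remains of this saving.

\subsection{The Hidden-State Filter Setup}

Algorithm~\ref{alg} describes the interaction. The policy $\pi$ may be randomized, and is the same in both worlds. Neither the intermediate iterates nor the noise levels are released.

\begin{algorithm}[H]
\caption{$\mathrm{HiddenComp}(\pi,\Psi,T,\beta)$}\label{alg}
\begin{algorithmic}
\FOR{$t=1,\ldots,T$}
\STATE the policy selects $\sigma_t=\pi_t(X_0,\ldots,X_{t-1})\in[1,1+\gamma]$
\STATE $X_t=\Psi^\beta_t(X_{t-1})+\sigma_t\xi_t$, with a fresh $\xi_t\sim\cN(0,I_d)$
\ENDFOR
\STATE \textbf{output} $X_T^\beta=X_T$
\end{algorithmic}
\end{algorithm}

For given $(d,T,c,s,\gamma)$ with $\gamma>0$, let $R_\alpha$ be the supremum of $D_\alpha(X_T^0\|X_T^1)$ over instances and policies. Let $\Rcvx\le R_\alpha$ be the supremum restricted to convex instances. Both classes are closed under swapping the worlds. Round $t$ costs $\alpha s^2/(2\sigma_t^2)$, so the RDP filter with budget $\alpha\rho/2$ accepts every round, and
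\begin{equation}\label{eq:filter}
R_\alpha\le\alpha\rho/2 .
\end{equation}

Our bounds use the following sequences, in which $k\ge0$ counts the rounds that remain:
\[
v_k=\sum_{j=1}^kc^{-2j},\qquad h_k=\frac1{\frac12+v_k},\qquad a_k=s(1+c)c^k,\qquad b_k=\gamma\sqrt{d\,h_k}.
\]
With $H=\sum_{k\ge0}h_k$, we have $\sum_ka_k^2=\mu^2$ and $\sum_kb_k^2=\gamma^2dH$. For $k\ge1$, the bounds $kc^{-k}\le v_k\le kc^{-2k}$ give $c^{2k}/(k+1)\le h_k\le c^k/k$. Since $h_0=2$, summing yields
\begin{equation}\label{eq:H}
\max\{2,\log n\}\le H\le2+\log n .
\end{equation}
We will also use the identities
\begin{equation}\label{eq:rec}
v_{k+1}=\frac{1+v_k}{c^2},\qquad \frac{c^2}{h_{k+1}}-\frac1{h_k}=\frac{1+c^2}2 .
\end{equation}

\subsection{R\'enyi Differential Privacy Analysis}

\begin{theorem}[Hidden-State RDP Bound]\label{thm:upper}
There are absolute constants $\omega_0,C>0$ such that, if $\alpha\gamma\le\omega_0$, then for all $d$ and $T$:
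\[
R_\alpha\le\big(1+C\sqrt{\alpha\gamma}\big)\,\frac\alpha2\sum_{k\ge0}(a_k+b_k)^2 .
\]
The bound holds even if the two worlds use different policies.
\end{theorem}

\begin{proof}
By joint convexity we may fix the random seeds of the policies. Let $X_t,\sigma_t$ be the run of world $0$ on the noise $\xi$. We construct a modified noise $\xi'$ on which world $1$ reaches the same last iterate, and then bound the cost of the modification.

\emph{Step 1: changing the maps.} As in \cite{bok}, we use an intermediate sequence. Let $Y_0=X_0$ and
\[
Y_t=\Psi^1_t(Y_{t-1})+r_t+\sigma_t\xi_t,
\]
where $r_t$ is the projection of $\Psi_t^0(X_{t-1})-\Psi_t^1(Y_{t-1})$ on the centered ball of radius $a_{T-t}$. Then $|X_t-Y_t|\le(c|X_{t-1}-Y_{t-1}|+s-a_{T-t})_+$. Unrolling gives
\[
|X_T-Y_T|\le\max_{0\le j\le T}\sum_{k<j}c^k(s-a_k)=\max_{0\le j\le T}\frac{s(c^{2j}-c^j)}{1-c}=0 .
\]

\emph{Step 2: changing the noise levels.} Let $X'_t,\sigma'_t$ be the run of world $1$ on $\xi'$, which we define round by round. In round $t$, put $k=T-t$, $v=v_k$, $h=h_k$, and
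\[
m=\frac{\Psi_t^1(Y_{t-1})-\Psi^1_t(X'_{t-1})}{1+v},\qquad \Delta=(\sigma_t-\sigma_t')h,\qquad
u=\frac{r_t+m}{\sigma'_t},\qquad \kappa=1+\frac{\Delta}{2\sigma_t'} .
\]
These are functions of $\xi_{<t}$. Set $\xi'_t=\kappa\xi_t+u$. Since $1-h/2=vh$, we get
\[
Y_t-X_t'=v(m+\Delta\xi_t).
\]
As $v_0=0$, it follows that $X'_T=Y_T=X_T$. Define $V_t=v|m+\Delta\xi_t|^2$ and $V_0=0$. Then $V_T=0$, and by \eqref{eq:rec}
\begin{equation}\label{eq:pot}
(1+v)|m|^2\le\frac{c^2|Y_{t-1}-X'_{t-1}|^2}{1+v_k}=V_{t-1}.
\end{equation}
Because $\kappa>0$, the histories $\xi_{<t}$ and $\xi'_{<t}$ determine each other, and $\xi_t'$ has conditional law $\cN(u,\kappa^2I)$. Its density ratio to $\cN(0,I)$ at the realized point is $L_t=\kappa^{-d}\exp(\frac12|\xi'_t|^2-\frac12|\xi_t|^2)$. Data processing through the run of world $1$ gives
\begin{equation}\label{eq:dpi}
e^{(\alpha-1)D_\alpha(X_T^0\|X_T^1)}\le\E\prod_{t=1}^TL_t^{\alpha-1}.
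\end{equation}

\emph{Step 3: the cost of one round.} Put $\omega=\alpha\gamma$, $A=\alpha(\alpha-1)/2$, and
\[
\lambda_k=\sqrt\omega+(1-\sqrt\omega)\frac{b_k}{a_k+b_k},\qquad M_k=\frac{1+C_0\sqrt\omega}{\lambda_k}.
\]
The constant $C_0$ is chosen below, and we then take $\omega_0$ small enough that $C_0\sqrt{\omega_0}\le1$. Thus $1\le M_k\le2/\sqrt\omega$. By \eqref{eq:rec}, $h_{k+1}\le c^2h_k$. Hence $b_k/a_k$ is nonincreasing, and $M_k\le M_{k+1}$.

Write $M=M_k$, and $\E_t$ for expectation given $\xi_{<t}$. Let
\[
p=\alpha-(\alpha-1)\kappa^2,\qquad F=-(\alpha-1)\log\kappa-\tfrac12\log p .
\]
Since $|\kappa-1|\le\gamma$, we have $p=1+O(\omega)$. Completing the square shows that weighting the law of $\xi_t$ by $L_t^{\alpha-1}$ gives $\exp(dF+A|u|^2/p)$ times the law $\cN((\alpha-1)\kappa u/p,\,I/p)$. A second Gaussian integral then gives
\begin{equation}\label{eq:exact}
\frac1A\log\E_t\big[L_t^{\alpha-1}e^{AMV_t}\big]
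=\frac{|u|^2}p+\frac{Mv\,|m+\psi u|^2}{1-\eta}+\frac{dF}A-\frac{d}{2A}\log(1-\eta),
\end{equation}
where $\psi=(\alpha-1)\kappa\Delta/p$ and $\eta=2AMv\Delta^2/p$.

From $|\Delta|\le\gamma h$ and $(1+v)h\le2$ we obtain $(1+v)|\psi|=O(\omega)$ and $(1+v)\eta=O(\omega^2M)=O(\omega)$. In particular $\eta<1$, as \eqref{eq:exact} requires, and
\[
\frac{v|m+\psi u|^2}{1-\eta}\le v|m|^2+O(\omega)\big(|m|^2+|u|^2\big).
\]
As a function of $x=\kappa^2-1$, the quantity $F$ vanishes at $0$ and has derivative $Ax/[(1+x)(1-(\alpha-1)x)]$. So $F/A\le(1+O(\omega))\Delta^2/2$, and the last two terms of \eqref{eq:exact} sum to at most
\[
(1+O(\omega))\,Md\Delta^2\big(\tfrac12+v\big)\le(1+O(\omega))\,Mb_k^2 .
\]
Using $M\omega\le2\sqrt\omega$, the right side of \eqref{eq:exact} is therefore at most
\[
(1+O(\sqrt\omega))|u|^2+M(v+O(\omega))|m|^2+(1+O(\omega))Mb_k^2 ,
\]
with absolute constants that do not depend on $C_0$.

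Now substitute $|u|^2\le a_k^2/(1-\lambda_k)+|m|^2/\lambda_k$. For $C_0$ large enough, the total coefficient of $|m|^2$ is at most $M(1+v)$. The choice of $\lambda_k$ gives $a_k^2/(1-\lambda_k)+b_k^2/\lambda_k\le(a_k+b_k)^2/(1-\sqrt\omega)$. With \eqref{eq:pot} and $M_k\le M_{k+1}$, we conclude that
\[
\E_t\big[L_t^{\alpha-1}e^{AM_kV_t}\big]\le\exp\Big(AM_{k+1}V_{t-1}+A(1+C\sqrt\omega)(a_k+b_k)^2\Big).
\]
Applying this to \eqref{eq:dpi} for $t=T,\ldots,1$, with $V_T=V_0=0$, proves the theorem.
\end{proof}

As $\gamma\to0$ with the other parameters fixed, we recover the bound $\alpha\mu^2/2$ for fixed schedules. The term $b_0^2=2\gamma^2d$ is the familiar cost of one Gaussian release whose scale depends on the data \cite{nrs,bun}. The other terms $b_k^2$ add up to about $\gamma^2d\log n$. We show next that they are not an artifact of the proof.

\subsection{Attaining the Constant}

Both lower bounds in this section have two phases. The policy first estimates $\beta$ from the iterates. It then encodes the estimate in the noise level, which the losses of the final rounds make easy to read from $X_T$.

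\begin{theorem}[Sharp Lower Bound]\label{thm:sharp}
Fix $\alpha>1$, $c$, $s$ and $g>0$. Let $d,T\to\infty$ with $\gamma=g/\sqrt d$. Then
\[
\liminf \Rcvx\ge\frac\alpha2\sum_{k\ge0}(a_k^2+b_k^2)=\frac\alpha2\big(\mu^2+g^2H\big).
\]
\end{theorem}

\begin{proof}
Fix an integer $J\ge1$ and let $H_J=\sum_{k\le J}h_k$. Starting from $p_J=0$, define backwards $w_k=(p_k^2+h_k^2)^{1/2}$ and $p_{k-1}=w_k/c$. Then $p_k^2=\sum_{j=k+1}^Jc^{-2(j-k)}h_j^2$, so
\begin{equation}\label{eq:var}
\sum_{k=0}^J\big(p_k^2+\tfrac12h_k^2\big)=\sum_{j=0}^Jh_j^2\big(v_j+\tfrac12\big)=H_J .
\end{equation}

Let $D=d-1$, write $X_t=(x_t,y_t)\in\R\times\R^D$, and take $X_0=0$. Every round maps $x$ to $cx+\beta s$. Rounds $t\le T-J$ map $y$ to $0$. For $0\le k<J$, round $T-k$ maps $y$ to
\[
(c|y|-\theta_k)_+\frac y{|y|},\qquad\text{where}\quad \theta_k=\sqrt D\Big(\frac{cw_{k+1}}{h_{k+1}}-\frac{p_k}{h_k}\Big)=\frac{1+c^2}2\sqrt D\,p_k>0
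\]
by \eqref{eq:rec}. This is $c$ times the proximal map of $(\theta_k/c)|\cdot|$, so the instance is convex.

The policy uses $\sigma_t=1$ for $t<T-J$. It sets $\hat\beta=1$ if the average of $x_t-cx_{t-1}$ over those rounds exceeds $s/2$, and $\hat\beta=0$ otherwise. It uses the level $1+\gamma\hat\beta$ in the last $J+1$ rounds. Since $P(\hat\beta\ne\beta)\to0$, we may replace this level by $\sigma=1+\gamma\beta$ when computing weak limits. Then $x_T$ and $y_T$ are independent, and $x_T$ converges in law to $\cN(\beta sn,\,1/(1-c^2))$.

Let $E_k=|y_{T-k}|-\sqrt D\,w_k/h_k$ for $k\le J$, and $E_{J+1}=0$. We show by backward induction that $E_k=O_P(1)$. In round $T-k$, the norm of $y$ before adding noise is $\sqrt Dp_k/h_k+cE_{k+1}$ with probability tending to one. For $k=J$ both quantities are zero, and for $k<J$ this follows from $p_k>0$ and $E_{k+1}=O_P(1)$. Splitting the noise into its radial and orthogonal parts gives
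\[
|y_{T-k}|^2=\Big(\sqrt D\frac{p_k}{h_k}+cE_{k+1}+\sigma N_k\Big)^2+\sigma^2\big(D+\sqrt{2D}\,N_k'\big).
\]
Here $N_k$ is standard Gaussian and $D+\sqrt{2D}N'_k$ is chi-squared with $D-1$ degrees of freedom, so $N_k'$ converges in law to $\cN(0,1)$. All these variables are independent, by rotation invariance. We have $\sigma^2=1+2\beta g/\sqrt D+O(1/D)$. Expanding the square root shows that $E_k=O_P(1)$ and
\[
w_kE_k=cp_kE_{k+1}+p_kN_k+h_k\big(\beta g+N_k'/\sqrt2\big)+o_P(1).
\]
These equations telescope, because $cp_k=w_{k+1}$ for $k<J$. By \eqref{eq:var}, $w_0E_0$ converges in law to $\cN(\beta gH_J,H_J)$.

The pair $(x_T,w_0E_0)$ is a function of $X_T$, and its two limit laws have divergence $\frac\alpha2(\mu^2+g^2H_J)$. We conclude by data processing and lower semicontinuity, and then let $J\to\infty$.
\end{proof}

In this limit, Theorems~\ref{thm:upper} and~\ref{thm:sharp} differ only by the cross term $2\sum_ka_kb_k$. They are always within a factor of two, and their ratio tends to one when either $\mu^2$ or $g^2H$ dominates the other. It also tends to one as $n\to\infty$, uniformly in $s$ and $g$. Indeed, $h_k\le1/k$ gives $\sum_kc^k\sqrt{h_k}\lesssim\sqrt n$, so the cross term is $O(\mu g)=O(H^{-1/2})(\mu^2+g^2H)$.

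\subsection{A Lower Bound in Every Dimension}

Theorem~\ref{thm:sharp} is asymptotic. The next construction loses a constant factor, but holds at finite parameter values.

\begin{theorem}[Finite Lower Bound]\label{thm:alld}
If $d\ge2$, $\gamma\le1$ and $\rho\ge1$, then for all $\alpha>1$:
\[
\Rcvx\gtrsim\min\{\rho,\ \mu^2+\gamma^2dH\}.
\]
\end{theorem}

\begin{proof}
The quadratic instance with $\sigma_t=1$ has Gaussian outputs, with divergence $\frac\alpha2\mu^2\frac{1-c^T}{1+c^T}\gtrsim s^2\min\{T,n\}$. This settles the case $T\le6n$, and gives $\Rcvx\gtrsim\min\{\rho,\mu^2\}$ in general. It remains to show that $\Rcvx\gtrsim\min\{\rho,\gamma^2dH\}$ when $T>6n$.

\emph{Step 1: measuring a noise level.} We give $m\le3n$ convex gradient steps, identical in both worlds, and a statistic of their final iterate. When the steps are run at a constant level $\sigma$, the statistic will equal $\sigma S$. Here $S$ depends only on the noise vectors of these rounds, is $V$-subgaussian, and satisfies
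\begin{equation}\label{eq:snr}
(\E S)^2/V\gtrsim dH .
\end{equation}
The first map is zero and all maps are positively homogeneous, so it suffices to analyze $\sigma=1$. If $n<2$, take $m=1$ and the statistic $|X_T|$. Then $V=1$ and $\E S\gtrsim\sqrt d$, which gives \eqref{eq:snr} by \eqref{eq:H}.

If $n\ge2$, let $J=\lfloor n\rfloor$ and $m=2J+1$. After the zero map we run cycles $j=J,\ldots,1$, of two rounds each. Start from any unit vector $u_J$. In cycle $j$, fix a unit vector $f_j\perp u_j$ and define
\[
u_{j-1}=\frac{\sqrt j\,u_j+f_j}{\sqrt{j+1}},\qquad \mathcal C_j=\{x:\ |P_jx|\le\langle x,f_j\rangle\},
\]
where $P_j$ projects on the orthogonal complement of $u_j$ and $f_j$. The first round applies $c$ times the projection on the convex cone $\mathcal C_j$. The second applies $c$ times the projection on the line $\R u_{j-1}$.

At the start of cycle $j$, the iterate is a multiple of $u_j$ plus the latest noise vector, which we call $\zeta_j$. Let $W_j$ be the coordinate of this iterate along $u_j$. Define $\zeta_0$ and $W_0$ in the same way for the final iterate. Projection on $\mathcal C_j$ preserves $W_j$, and by the formula for projection on a second-order cone, it makes the coordinate along $f_j$ equal to
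\[
\varphi_j=\max\Big\{0,\ \langle\zeta_j,f_j\rangle,\ \tfrac12\big(\langle\zeta_j,f_j\rangle+|P_j\zeta_j|\big)\Big\}.
\]
This is a $1$-Lipschitz function of the part of $\zeta_j$ orthogonal to $u_j$. Its mean is at least $\max\{1/\sqrt{2\pi},\frac12\E|P_j\zeta_j|\}\gtrsim\sqrt d$. If $\zeta_j'$ is the noise of the first round of the cycle, then
\[
\frac{W_{j-1}}{\sqrt j}=c^2\frac{W_j}{\sqrt{j+1}}+\frac{c^2\varphi_j}{\sqrt{j(j+1)}}+\frac{\langle c\zeta'_j+\zeta_{j-1},u_{j-1}\rangle}{\sqrt j}.
\]
We take $S=W_0$. Unrolling from $W_J=\langle\zeta_J,u_J\rangle$ gives
\[
S=\sum_{j=1}^J\frac{c^{2j}\varphi_j}{\sqrt{j(j+1)}}+G,
\]
where $G$ is a centered Gaussian of variance at most $1+\sum_{j\le J}2/j$, and $G,\varphi_1,\ldots,\varphi_J$ are independent. Thus $V\lesssim H$. Since $c^{2J}\ge(1-1/n)^{2n}\ge1/16$, we also have $\E S\gtrsim\sqrt d\,H$. This proves \eqref{eq:snr}.

\emph{Step 2: choosing the level.} In the first $T-m\ge T/2$ rounds, run the quadratic instance with $\sigma_t=1$. The average $\hat\beta$ of $\langle X_t-cX_{t-1},e_1\rangle/s$ over these rounds has law $\cN(\beta,\nu)$, with $\nu\le2/\rho\le2$. The policy then runs the $m$ rounds of Step 1 at the level $\sigma=1+\gamma\min\{1,\hat\beta_+\}$, which is independent of $S$. The means of $\sigma$ in the two worlds differ by
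\[
\gamma\int_0^1P\big(0<\cN(x,\nu)<1\big)\,dx\gtrsim\gamma .
\]
In each world $\sigma$ is $\gamma^2\nu$-subgaussian, and $\sigma\le2$. Conditioning on $\sigma$ shows that $\sigma S$ is $(4V+\gamma^2\nu(\E S)^2)$-subgaussian. Therefore
\[
\Rcvx\gtrsim\frac{\gamma^2(\E S)^2}{V+\gamma^2(\E S)^2/\rho}\gtrsim\min\{\gamma^2dH,\rho\},
\]
where the first inequality is \eqref{eq:dv} and the second is \eqref{eq:snr}.
\end{proof}

\begin{corollary}[Optimal Hidden-State Rate]\label{cor:rate}
If $d\ge2$, $\rho\ge1$ and $\alpha\gamma\le\min\{\omega_0,1\}$, then
\[
\min\{\rho,\mu^2+\gamma^2dH\}\lesssim\Rcvx\le R_\alpha\lesssim\alpha\min\{\rho,\mu^2+\gamma^2dH\}.
\]
\end{corollary}

\begin{proof}
Combine \eqref{eq:filter} with Theorems~\ref{thm:upper} and~\ref{thm:alld}, using $(a_k+b_k)^2\le2a_k^2+2b_k^2$.
\end{proof}

At a fixed order, the cost of long runs therefore stays within a constant factor of the fixed-schedule cost exactly when $\gamma=O(\mu/\sqrt{dH})$. Once $\gamma^2dH\ge\rho$, hiding the iterates improves the filter by at most a constant factor. Because $H$ grows with $n$, this happens even in dimension two, for any fixed $\gamma$, when the condition number is large enough.

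\subsection{$(\epsilon,\delta)$-DP Implications}

Theorem~\ref{thm:upper} converts to $(\epsilon,\delta)$-DP at any order $1<\alpha\le\omega_0/\gamma$. The lower bound of Theorem~\ref{thm:sharp} is not caused by rare events to which only RDP is sensitive. Its proof gives a statistic of $X_T$ whose laws converge to two unit-variance Gaussians at distance $(\mu^2+g^2H)^{1/2}$. Thresholding this statistic shows that, for each $\epsilon$, the best valid $\delta$ is asymptotically at least that of the corresponding Gaussian mechanism.

\section{Hidden-State Privacy Odometers}

The policies above remember the run and deliberately estimate $\beta$. One might hope that a policy which sees only the current model is harmless. We show that such a policy can make the model record the privacy loss at all times, which defeats hidden-state filters and odometers together.

\subsection{The Hidden-State Odometer Setup}

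We let Algorithm~\ref{alg} halt at a stopping time $\tau\le T$ and release $(\tau,X_\tau)$. Fix $\rho>0$, and consider any sequence of parameters with $s=\sqrt{\rho/T}$ and
\begin{equation}\label{eq:regime}
T\ge n,\qquad\gamma\to0,\qquad\Gamma:=\frac{\gamma^2d}{T/n}\to\infty .
\end{equation}
The last condition says that $\gamma^2d$ is much larger than the factor that hiding saves for fixed schedules.

We use the quadratic instance, started at a point $X_0\perp e_1$ with $(1-c^2)|X_0|^2=(1+\gamma)d$. Let $K=\Gamma^{1/4}\sqrt{dn}$ and $z=-Ke_1/(1+c)$, and let $\clip$ be the projection on $[1,(1+\gamma)^2]$. The policy is
\begin{equation}\label{eq:policy}
\sigma_t^2=\clip\Big(\frac{1-c^2}d\big(|X_{t-1}-z|^2-|z|^2\big)\Big).
\end{equation}
It has no memory and no clock. It reads one public validation loss, $|X_{t-1}-z|^2$, and lowers the noise when that loss falls.

\subsection{Privacy Loss Analysis}

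Let $\loss_t$ be the privacy loss of the full view $(X_0,\ldots,X_t)$. Let $Q(x)=|x|^2+2K\langle x,e_1\rangle$, and
\[
\widehat{\loss}_t=\frac s{2K}\big(Q(X_t)-Q(X_0)\big)-\frac{ts^2}2,
\]
which is a function of $(t,X_t)$ alone.

\begin{theorem}[One Iterate Reveals the Loss of the View]\label{thm:natural}
Under \eqref{eq:regime} and \eqref{eq:policy}, $\max_{t\le T}|\widehat{\loss}_t-\loss_t|\to0$ in probability in both worlds. Moreover, $D_\alpha(X_T^0\|X_T^1)\to\alpha\rho/2$ for every $\alpha>1$.
\end{theorem}

\begin{proof}
Constants in this proof may depend on $\rho$, and we assume $\gamma\le1$. Write $x_t=\langle X_t,e_1\rangle$, $N_t=\langle\xi_t,e_1\rangle$ and $Q_t=Q(X_t)$. The argument of $\clip$ in round $t+1$, multiplied by $d$, equals
\[
(1-c^2)|X_t|^2+2K(1-c)x_t=(1+\gamma)d+(1-c^2)(Q_t-Q_0)-2Kc(1-c)x_t .
\]
Let $t_*$ be the first $t$ with $\max\{|Q_t-Q_0|,K|x_t|\}>\gamma dn/4$. For $t<t_*$, the displayed quantity lies in $[d,(1+2\gamma)d]$, so no clipping occurs. We also have $|X_t|^2=Q_t-2Kx_t\le3dn$.

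Without clipping, the added variance exactly cancels the contraction of $Q$. Indeed, expanding $Q(cX_{t-1}+\beta se_1+\sigma_t\xi_t)$ for $t\le t_*$ gives
\[
Q_t-Q_{t-1}=2K(\beta s+N_t)+\beta(2csx_{t-1}+s^2)+U_t,
\]
where
\[
U_t=2K(\sigma_t-1)N_t+2\sigma_t\langle cX_{t-1}+\beta se_1,\xi_t\rangle+\sigma_t^2(|\xi_t|^2-d).
\]
Up to time $t_*$, the $U_t$ are martingale differences with conditional variance $O(K^2\gamma^2+dn)=o(K^2)$. By Doob's inequality, their partial sums are uniformly $o_P(K\sqrt T)$. Next, $x_t=\sum_{j\le t}c^{t-j}(\beta s+\sigma_jN_j)$ gives $\E|x_t|\le sn+2\sqrt n$. Since $n\le T$, it follows that $\E\sum_{t\le T}(2s|x_{t-1}|+s^2)=O(\sqrt{nT})=o(K\sqrt T)$. Hence
\begin{equation}\label{eq:walk}
\max_{t\le\min\{t_*,T\}}\Big|Q_t-Q_0-2K\sum_{j\le t}(\beta s+N_j)\Big|=o_P(K\sqrt T).
\end{equation}

Summation by parts gives $\max_{t\le T}|x_t|\le2\max_{t\le T}|\sum_{j\le t}(\beta s+\sigma_jN_j)|=O_P(\sqrt T)$. Together with \eqref{eq:walk}, this shows that both quantities defining $t_*$ are uniformly $O_P(K\sqrt T)$ up to time $\min\{t_*,T\}$. As $K\sqrt T=\Gamma^{-1/4}\gamma dn$, we get $P(t_*\le T)\to0$. So, uniformly in $t\le T$,
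\[
\widehat{\loss}_t=\sum_{j\le t}\Big((\beta-\tfrac12)s^2+sN_j\Big)+o_P(1).
\]
On the other hand, the Gaussian transition densities give
\[
\loss_t=\sum_{j\le t}\Big((\beta-\tfrac12)\frac{s^2}{\sigma_j^2}+\frac{sN_j}{\sigma_j}\Big).
\]
By Doob's inequality the two sums differ uniformly by $O_P(\gamma)$, which proves the first claim.

In particular, $\widehat{\loss}_T$ converges in law to $\cN((\beta-\frac12)\rho,\rho)$. Lower semicontinuity gives $\liminf D_\alpha(X_T^0\|X_T^1)\ge\alpha\rho/2$, and \eqref{eq:filter} gives the matching upper bound.
\end{proof}

If also $T/n\to\infty$, then every fixed schedule with $\sigma_t\ge1$ has divergence at most $\alpha\mu^2/2\le\alpha\rho n/T\to0$. A vanishing amount of \emph{extra} noise, added adaptively, thus raises the privacy cost from nearly zero to the filter's entire budget.

\subsection{Implications for Early Stopping}

\begin{corollary}[No Gain for Odometers]\label{cor:odo}
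In the setting of Theorem~\ref{thm:natural}, take any stopping times $\tau\le T$, and let $\loss'$ be the privacy loss of the release $(\tau,X_\tau)$. Then $\loss'-\loss_\tau\to0$ in probability in both worlds.
\end{corollary}

\begin{proof}
Draw $\beta$ uniformly, and let $\phi(x)=1/(1+e^{-x})$. The posterior probability of $\beta=1$ is $\phi(\loss_\tau)$ given the stopped view, and $\phi(\loss')$ given the release. The latter is the conditional expectation of the former, hence its best $L^2$ approximation by a function of the release. Therefore
\[
\E\big(\phi(\loss_\tau)-\phi(\loss')\big)^2\le\E\big(\phi(\loss_\tau)-\phi(\widehat{\loss}_\tau)\big)^2\to0 .
\]
Since $\max_t|\loss_t|=O_P(1)$, the claim follows by inverting $\phi$.
\end{proof}

Suppose an odometer's reading bounds $|\loss'|$ with probability $1-\delta$. Then the same reading, plus $o(1)$, bounds the loss of the full stopped view with probability $1-\delta-o(1)$. On this example, any improvement to the odometer of \cite{lecuyer} is therefore asymptotically valid with all iterates public.

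\section{Applications to DP-SGD}

The experiments of \cite{lecuyer} use subsampled gradients, and adapt either the noise multiplier or the batch size. We show that each of these controls suffices to attain the filter's charge.

\paragraph{Setup.} Consider DP-SGD with weight decay, clipping norm $1$, Poisson sampling rate $q_t$ and noise multiplier $z_t$. The noisy gradient sum is divided by $q_t$ times a public dataset size. Let the added example have gradient $-e_1$, and all others gradient $0$. Given baseline values $q\in(0,1]$ and $z>0$, we rescale the model so that
\[
X_t=cX_{t-1}+\frac{q}{zq_t}\big(\beta B_te_1+z_t\xi_t\big),\qquad B_t\sim\mathrm{Bernoulli}(q_t).
\]
A noise level $\sigma_t\ge1$ can be obtained by noise adaptation, $(q_t,z_t)=(q,\sigma_tz)$, or by batch adaptation, $(q_t,z_t)=(q/\sigma_t,z)$.

Let $P^0=\cN(0,1)$ and $P^1=(1-q)\cN(0,1)+q\cN(1/z,1)$. The RDP charge of a baseline round is $\epsilon(\alpha)=D_\alpha(P^1\|P^0)$ \cite{mtz}. Raising $z_t$ or lowering $q_t$ does not increase this charge, so a filter with budget $T\epsilon(\alpha)$ accepts all rounds. For a fixed schedule with $\sigma_t\in[1,2]$, conditioning on the batches gives an instance with $s=2/z$. The divergence of its last iterate is thus bounded independently of $T$ and $d$.

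\paragraph{Adaptation policy.} Let $\gamma=d^{-1/6}$, and take $X_0\perp e_1$ with $(1-c^2)|X_0|^2=(1+\gamma)d$. Put $I_t=\langle X_t-cX_{t-1},e_1\rangle$, $\ell_t=\log\frac{dP^1}{dP^0}(I_t)$ and $\ell_0=0$. The policy reads the last two iterates and sets
\[
\sigma_t^2=\clip\Big(\frac{(1-c^2)|X_{t-1}|^2+d^{2/3}\ell_{t-1}}d\Big).
\]

\begin{theorem}[Tightness for DP-SGD]\label{thm:sgd}
Fix $c,q,z$ and $T$. Under either noise adaptation or batch adaptation, for every $\alpha>1$:
\[
\liminf_{d\to\infty}D_\alpha(X_T^1\|X_T^0)\ge(T-1)\,\epsilon(\alpha).
\]
\end{theorem}

\begin{proof}
As $\sigma_t\to1$ uniformly, $(I_1,\ldots,I_T)$ converges in law to $(P^\beta)^{\otimes T}$. The function $\log(dP^1/dP^0)$ is continuous, so the $\ell_t$ also converge jointly in law, and are $O_P(1)$.

Suppose inductively that $|X_{t-1}|^2=|X_0|^2+O_P(d^{2/3})$. The argument of $\clip$ is then $1+\gamma+O_P(d^{-1/3})$, so clipping has vanishing probability, and
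\[
|X_t|^2=c^2|X_{t-1}|^2+d\sigma_t^2+O_P(\sqrt d)=|X_{t-1}|^2+d^{2/3}\ell_{t-1}+O_P(\sqrt d).
\]
This continues the induction, and shows that $d^{-2/3}(|X_T|^2-|X_0|^2)=\sum_{t<T}\ell_t+o_P(1)$. In the limit, the sum is the log-likelihood ratio of $T-1$ independent baseline rounds. That statistic is sufficient, so its two laws have divergence $(T-1)\epsilon(\alpha)$. Lower semicontinuity completes the proof.
\end{proof}

\paragraph{Scope.} The lower bounds concern guarantees that hold for all policies, as those of a filter do. They do not measure the leakage of the particular experiments in \cite{lecuyer}. To give a sense of scale, the last layer trained there has $d=5130$ parameters. With $\mu=1$ and $n=100$, the term $\gamma^2dH$ overtakes $\mu^2$ at a value of $\gamma$ below one percent, while that experiment varies the noise in steps of at least five percent.

\section{Related Work}

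Rogers et al.\ \cite{rogers} introduced filters and odometers. The RDP filter is due to Feldman and Zrnic \cite{fz} and L\'ecuyer \cite{lecuyer}, and Whitehouse et al.\ \cite{whitehouse} give sharper constructions for approximate DP. Recent work shows that exact composition of privacy profiles does not in general yield a valid filter \cite{regehr,tran}. These results concern the full view. Our obstruction is different, and arises even for Gaussian rounds, whose full view costs nothing extra under adaptivity.

Amplification by iteration originates in \cite{fmtt}, and bounds that converge in $T$ appear in \cite{chourasia,ye,altschuler}. Bok, Su and Altschuler \cite{bok} give the exact bound for strongly convex losses with fixed noise, and Step 1 in the proof of Theorem~\ref{thm:upper} is their interpolation. Forcing two processes to meet by a change of measure goes back at least to \cite{atw}. Eldan, Mikulincer and Zhai \cite{emz} spread a mismatch in volatility over the remaining time to bound the relative entropy of martingales. Step 2 applies a related idea to contractions, and also rescales the noise, which yields the sharp constant. The cost of a data-dependent scale in a single release is studied under smooth sensitivity \cite{nrs,bun}.

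The closest lower bounds show that the last iterate can match composition for specially built non-convex losses or regularizers \cite{annamalai,cebere,steinke}. In particular, the idea of storing a running log-likelihood ratio in the model, used in Theorem~\ref{thm:sgd}, is due to Annamalai \cite{annamalai}. In those works the update map does the storing, so they say nothing about strongly convex problems, where fixed schedules provably amplify privacy. In Theorems~\ref{thm:natural} and~\ref{thm:sgd} the loss is quadratic and the noise level does the storing. We know of no earlier matching bounds for the last iterate when the noise is chosen from hidden iterates.

\section{Conclusion}

We have characterized how far hiding the iterates can improve the RDP filter for noisy gradient descent on strongly convex losses. Adapting the noise within a factor $1+\gamma$ adds a cost of order $\gamma^2d(1+\log n)$, until the filter's own charge is reached. In high dimension, simple policies on a quadratic loss attain that charge, and odometers gain nothing from hiding either.

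Some cases remain open. The lower bounds with the factor $\log n$ use losses that change between rounds and policies with memory, and we do not know the optimal rate without these. The upper bound requires $\alpha\gamma$ to be small, and does not include amplification by subsampling.

\end{document}
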